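# Information discovery with one budgeted constraint: an exact tractability criterion for a constant number of queries, and parameterized bounds

Claude

*Autonomous unpublished manuscript*

**Keywords :** *robust optimization, decision-dependent information discovery, parameterized complexity, matroids.*

## 1 Introduction

In robust optimization with Decision-Dependent Information Discovery (DDID), a few uncertain parameters may be observed before a solution is chosen. The model is due to Vayanos, Georghiou and Yu [15], and exact numerical methods were developed in [11, 12]. Its complexity has been studied for selection under a discrete budget [3] and, recently, for uncertain costs [2]. The closest work to ours is that of Chen and Poss [4], whose model with a single uncertain constraint we now recall.

We identify binary vectors with subsets of $[n]$ and write $w(S)=\sum_{i\in S}w_i$.

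**Definition 1** *An instance of a combinatorial problem $\Pi$ consists of a nonempty family $\mathcal Y\subseteq 2^{[n]}$ of solutions and a cost vector $c\in\mathbb Z^n_{\ge0}$. Any such vector may be paired with $\mathcal Y$.*

Let $b\ge0$ be an integer, $\Gamma\ge0$ a rational, and $\Xi=\{\xi\in[0,1]^n\mid \xi([n])\le\Gamma\}$. The number of queries is $q\geq 1$, replaced by $n$ if $q>n$. For $Q\subseteq[n]$ and $\mathcal L\subseteq\mathcal Y$, put

$$\Phi_{\mathcal L}(Q)=\max_{\mu\in\Xi}\ \min_{y\in\mathcal L}\ \{c(y)\mid \xi(y)\le b\text{ for all }\xi\in\Xi\text{ that agree with }\mu\text{ on }Q\},$$

with $\min\emptyset=+\infty$, and let $\Phi=\Phi_{\mathcal Y}$. The problem is

$$\mathrm{OPT}=\min_{|Q|=q}\Phi(Q).\tag{DDID-Π}$$

To solve it *within a factor* $\alpha\geq 1$ is to return a set $Q$ of size $q$ and a list $\mathcal L$ with $\Phi_{\mathcal L}(Q)\le\alpha\,\mathrm{OPT}$. The encoding length of the instance is denoted by $|I|$.

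Chen and Poss show that DDID-Π is polynomial for constant $q$ provided that

$$\min_{y\in\mathcal Y}\{c(y)\mid |y\cap S|\le b\}\tag{GenCard-Π}$$

is polynomial when the set $S\subseteq[n]$ is part of the input. In the other direction, they observe that DDID-Π contains the special case $S=[n]$, namely

$$\min_{y\in\mathcal Y}\{c(y)\mid |y|\le b\}.\tag{Card-Π}$$

They also announce that DDID-Selection, where $\mathcal Y$ consists of all sets of size $p$, is NP-hard. Two questions remain. Which problems are tractable for constant $q$? And must the degree of the polynomial grow with $q$?

### 1.1 Our contributions

We answer the first question by showing that the necessary condition is also sufficient, even for approximation.

**Theorem 1** *Fix $q\ge1$ and $\alpha\ge1$. Then DDID-Π with $q$ queries can be solved within a factor $\alpha$ in polynomial time if and only if Card-Π can.*

For $\alpha=1$, this implies the polynomiality theorem of [4] under a weaker hypothesis. The difference is real, since Card-Π can be polynomial while GenCard-Π is NP-hard (Example 1). The degree of our polynomial is $O(q)$, as in [4], though with a larger constant.

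For selection, and up to a factor $1+\varepsilon$ for all matroids, we then remove $q$ from the degree.

**Theorem 2** *(a) DDID-Selection can be solved exactly in time $2^{O(q)}|I|^{O(1)}$, hence in polynomial time for $q=O(\log|I|)$.*

*(b) Let $\mathcal Y$ be the set of bases of a matroid given by an independence oracle. If $c$ takes $\ell$ distinct values, DDID-Π can be solved exactly in time $(2q\ell)^{O(q^3)}|I|^{O(1)}$. For arbitrary costs and $0<\varepsilon\le1$, it can be solved within a factor $1+\varepsilon$ in time $(2q/\varepsilon)^{O(q^3)}|I|^{O(1)}$.*

Under the Exponential Time Hypothesis (ETH), our last result settles the second question for exact algorithms on all four problems named in [4].

**Theorem 3** *Let costs be encoded in binary.*

*(a) DDID-Selection is NP-hard even for $b=1$ and $\Gamma=2$. Under ETH, it has no exact algorithm running in time $2^{o(q)}|I|^{O(1)}$.*

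*(b) DDID-SpanningTree in multigraphs, DDID-ShortestPath in digraphs, and DDID-Assignment are W[1]-hard with parameter $q$, even for integer $\Gamma$. Under ETH, none has an exact algorithm running in time $f(q)|I|^{o(q)}$ for a computable $f$.*

Several ideas come from elsewhere. The disjunction that opens Section 2 is from [4], and cost thresholds are also used in [2]. The distinction between far and nearby solutions in Section 3 is familiar from algorithms for diverse solutions [6]. Lemma 4 adapts the branching procedure of Huang and Ward [9], and representative sets are combined with cost classes in [5]. The hardness announced in [4] also starts from Partition. Savings from shared arcs, used in Section 5.3, are a standard device for directed Steiner problems [8].

## 2 Reformulation of $\Phi(Q)$

Set $g=\Gamma-b$. By [4, Lemma 1], a solution $y$ is feasible after observing $\mu$ on $Q$ exactly when $\mu(y\cap Q)+\min\{|y\setminus Q|,\Gamma-\mu(Q)\}\le b$. Equivalently, at least one of the following holds:

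$$\mu(y\cap Q)+|y\setminus Q|\le b,\tag{A}$$

$$\mu(Q\setminus y)\ge g.\tag{B}$$

**Lemma 1** *We have $\Phi_{\mathcal L}(Q)>T$ if and only if some $\mu\in[0,1]^Q$ violates both (A) and (B) for every $y\in\mathcal L$ with $c(y)\le T$. For an explicit list $\mathcal L$, the value $\Phi_{\mathcal L}(Q)$ is computable in polynomial time.*

**Proof :** For the equivalence, we only need to show that the condition $\mu(Q)\le\Gamma$ can be omitted. If $\mu(Q)>\Gamma$, scale $\mu$ down until $\mu(Q)=\Gamma$. Condition (B) remains violated. Hence $\mu(y\cap Q)=\Gamma-\mu(Q\setminus y)>b$, so (A) is violated too.

The violations are strict linear inequalities. One linear program, maximizing a common slack, tests their consistency. It suffices to run this test for each $T\in\{c(y)\mid y\in\mathcal L\}$. □

Let $\mathcal Y_T=\{y\in\mathcal Y\mid c(y)\le T\}$. When all solutions have the same size $p$, we put $r=p-b$, and (A) becomes

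$$\sum_{i\in y\cap Q}(1-\mu_i)\ge r.\tag{A'}$$

**Lemma 2** *Suppose all solutions have size $p$. Then $\Phi(Q)\le T$ if and only if there are $\lambda\in[0,1]$ and $x,x'\in\operatorname{conv}(\mathcal Y_T)$ with*

$$\sum_{i\in Q}\min\{\lambda x_i,\ (1-\lambda)(1-x'_i)\}\ \ge\ \lambda r+(1-\lambda)g.\tag{1}$$

**Proof :** Both statements fail if $\mathcal Y_T=\emptyset$. Otherwise, by Lemma 1 and the minimax theorem, $\Phi(Q)\le T$ holds exactly when some convex combination of the inequalities (A') and (B), for $y\in\mathcal Y_T$, is valid on all of $[0,1]^Q$. These combinations are the inequalities

$$\sum_{i\in Q}\big[(1-\mu_i)\lambda x_i+\mu_i(1-\lambda)(1-x'_i)\big]\ge\lambda r+(1-\lambda)g.$$

Minimizing the left side over $\mu$ gives (1). □

## 3 Polynomial-time solution for constant $q$

Problem GenCard-Π is used in [4] to evaluate every query set. We avoid it by building one list of solutions that is accurate for at least one good query set.

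### 3.1 Proof of Theorem 1

Necessity follows as in [4]. Take $\Gamma=n$. A solution with $|y|\le b$ is always feasible, and no other solution is feasible when $\mu$ is the all-ones vector. Thus OPT is the optimum of Card-Π. When it is finite, the cheapest member of $\mathcal L$ with at most $b$ items is an $\alpha$-approximation.

For sufficiency, suppose we have an $\alpha$-approximation algorithm for Card-Π. Let $y^k$ be its output for the cardinality bound $k$, when that instance is feasible. For $Z\subseteq[n]$, let $y(Z)$ be its output for the bound $n$, after the cost of each item of $Z$ is raised to $\lceil\alpha\rceil c([n])+1$. If some solution $y$ avoids $Z$, then $y(Z)$ avoids $Z$ and costs at most $\alpha c(y)$.

**Algorithm 1:** Solve DDID-Π

1. Put in $\mathcal L$ those of $y^b,\dots,y^{b+q}$ that exist.
2. Add $y(Z)$ for every $Z$ with $|Z|\le q$.
3. Add $y([n]\setminus Z)$ for every $Z$ within Hamming distance $3q$ of a solution from step 1.
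4. Return $\mathcal L$ and a set $Q$ of size $q$ minimizing $\Phi_{\mathcal L}(Q)$.

By Lemma 1, this takes time $n^{O(q)}|I|^{O(1)}$. The following proposition completes the proof.

**Proposition 1** *Some set $Q$ of size $q$ satisfies $\Phi_{\mathcal L}(Q)\le\alpha\,\mathrm{OPT}$.*

**Proof :** Assume $T=\mathrm{OPT}$ is finite, let $Q^*$ be optimal, and let $\kappa=\min\{|y|\mid y\in\mathcal Y_T\}$. If $g\le0$, then $y(\emptyset)$ always satisfies (B). If $\kappa\le b$, then $y^b$ always satisfies (A). In each case that solution costs at most $\alpha T$. We may therefore assume $g>0$ and $r:=\kappa-b>0$.

We first show that

$$q\ge r+g.\tag{2}$$

Otherwise, set $\mu_i=g/(r+g)$ on $Q^*$. Then $\mu(Q^*)<g$, so (B) always fails. For $y\in\mathcal Y_T$, the left side of (A) is at least $\kappa-qr/(r+g)>b$. By Lemma 1, this contradicts $\Phi(Q^*)=T$.

By (2), $\kappa\le b+q$. Hence $\hat y=y^\kappa$ belongs to $\mathcal L$, with $c(\hat y)\le\alpha T$ and $|\hat y|\le\kappa$. If $|\hat y|\le b$, it is always feasible and we are done. Otherwise, we distinguish two cases.

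*Case 1: some $y'\in\mathcal Y_T$ has $|\hat y\setminus y'|\ge q$.* Choose $Q\subseteq\hat y\setminus y'$ of size $q$. Then $y(Q)$ avoids $Q$ and costs at most $\alpha T$. If $\mu(Q)\ge g$, it satisfies (B). If $\mu(Q)<g$, then (2) gives

$$\mu(\hat y\cap Q)+|\hat y\setminus Q|<g+\kappa-q\le b,$$

so $\hat y$ satisfies (A).

*Case 2: every $y\in\mathcal Y_T$ has $|\hat y\setminus y|<q$.* Take $Q=Q^*$, fix $\mu\in\Xi$, and let $y\in\mathcal Y_T$ be feasible for $\mu$. If $y$ satisfies (B), then so does $y(Q\setminus y)\in\mathcal L$, whose cost is at most $\alpha T$. If $y$ satisfies (A), then $|y|\le b+q$, so

$$|y\setminus\hat y|=|y|-|\hat y|+|\hat y\setminus y|<2q.$$

Step 3 therefore considers $Z=y$. It adds a solution contained in $y$, which also satisfies (A) and costs at most $T$. □

### 3.2 Examples

**Example 1** *(Separating the hypotheses)* Take a graph $(V,E)$ and a separate digraph with terminals $s,t$. A solution is a triple $(z,\mathbf 1-z,\pi)$, where $\pi$ is an $s$–$t$ path and $z\in\{0,1\}^{V\cup E}$ satisfies $z_{uv}\le\min\{z_u,z_v\}$. Solutions need not have equal sizes, but the first two blocks always contain $|V|+|E|$ ones. Thus Card-Π splits into a closure problem [14] and a shortest path problem with a bound on the number of arcs. Both are polynomial.

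On the other hand, let $S$ index the variables $z_v$, and put cost 1 on the coordinates $1-z_{uv}$ and 0 elsewhere. Then GenCard-Π asks for at most $b$ vertices inducing as many edges as possible, which contains Clique.

**Example 2** *(An NP-hard nominal problem)* When all solutions have the same size, Card-Π is just Π. For trees with a prescribed number of vertices, Garg's algorithm [7] therefore gives a polynomial 2-approximation of DDID-Π for every constant $q$.

## 4 Fixed-parameter algorithms for matroids

Let $\mathcal Y$ be the set of bases of a matroid $\mathcal M$ of rank $p$. If OPT is infinite, every query set is optimal, so we assume it is finite. The greedy algorithm computes

$$a(P)=\min\{c(y)\mid y\in\mathcal Y,\ P\subseteq y\},\qquad d(R)=\min\{c(y)\mid y\in\mathcal Y,\ y\cap R=\emptyset\}.$$

By Lemma 1 and (A'), $\Phi(Q)\le T$ holds exactly when the following system has no solution in $[0,1]^Q$:

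$$\sum_{i\in P}(1-\mu_i)<r\quad(P\subseteq Q,\ a(P)\le T),\qquad \mu(R)<g\quad(R\subseteq Q,\ d(R)\le T).\tag{3}$$

Thus $\Phi(Q)$ is computable in time $2^{O(q)}|I|^{O(1)}$, and the bases attaining these values of $a$ and $d$ form a list achieving it. It remains to find a small set of items containing an optimal query set. Renaming one variable of (3) gives the exchange rule that we need.

**Observation 1** *Fix a subsystem of (3) with no solution in $[0,1]^Q$, and let $e\in Q$ and $e'\notin Q$. Suppose $a(P-e+e')\le a(P)$ and $d(R-e+e')\le d(R)$ for all sets $P,R$ of the subsystem that contain $e$. Then $\Phi(Q-e+e')\le T$.*

### 4.1 Proof of Theorem 2(a)

Sort the items so that $c_1\le\dots\le c_n$.

**Lemma 3** *For selection, some optimal query set is contained in $\{p-2q+2,\dots,p+2q-1\}$.*

**Proof :** Let $Q$ be optimal and let $e\in Q$ lie outside this interval. We apply Observation 1 to the whole system (3) with $T=\mathrm{OPT}$. Let $P$ and $R$ denote sets of the system containing $e$.

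If $e\ge p+2q$, choose $e'\in\{p+q,\dots,p+2q-1\}\setminus Q$. A solution containing $P$ either contains $e'$ or can exchange $e$ for $e'$ at no extra cost. Hence $a(P-e+e')\le a(P)$. The first $p$ items outside $R-e$ lie in $[p+q-1]$, so they avoid $e'$. Hence $d(R-e+e')=d(R-e)\le d(R)$.

If $e\le p-2q+1$, choose $e'\in\{p-2q+2,\dots,p-q+1\}\setminus Q$. The greedy completion of $P-e$ contains $[p-q+1]$, so $a(P-e+e')=a(P-e)\le a(P)$. A solution avoiding $R$ either avoids $e'$ or can exchange $e'$ for $e$ at no extra cost. Hence $d(R-e+e')\le d(R)$.

Repeating the exchange moves all of $Q$ into the interval. □

Fewer than $2^{4q}$ query sets remain to be evaluated, which proves Theorem 2(a).

### 4.2 Proof of Theorem 2(b)

**Lemma 4** *Given $E\subseteq[n]$ and $m\ge2$ matroids on $[n]$ with closure operators $\mathrm{cl}_j$, one can compute in time $m^{O(mq)}n^{O(1)}$ a set $X\subseteq E$ of size at most $m^{mq}$ with the following property. For all sets $P_1,\dots,P_m$ of size less than $q$, if $E$ has an item outside $\bigcup_j\mathrm{cl}_j(P_j)$, then so does $X$.*

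**Proof :** Build a search tree whose nodes are tuples $(S_1,\dots,S_m)$, with $S_j$ independent in matroid $j$. At the root, all sets are empty. At each node, select an item $e'\in E\setminus\bigcup_j\mathrm{cl}_j(S_j)$ if there is one, and put it in $X$. In that case, for each $j$ with $|S_j|<q-1$, create a child by adding $e'$ to $S_j$. The depth is at most $m(q-1)$, so there are at most $m^{mq}$ nodes.

Given the sets $P_j$, take a deepest node with $S_j\subseteq\mathrm{cl}_j(P_j)$ for all $j$. By hypothesis, this node selects an item $e'$. If $e'\in\mathrm{cl}_j(P_j)$ for some $j$, then $S_j+e'$ is an independent subset of $\mathrm{cl}_j(P_j)$ and has size less than $q$. The corresponding child exists and contradicts the choice of the node. □

*Costs with $\ell$ distinct values.* Suppose $e\notin P$ and $P+e$ is independent. Let $\theta(P,e)$ be the least cost value $\theta$ such that $P\cup\{i\mid c_i\le\theta\}$ spans $e$. To force $e$ into a minimum base of $\mathcal M/P$ that omits it, one removes the most expensive other item of its fundamental circuit, which costs $\theta(P,e)$. If the base already contains $e$, then $\theta(P,e)=c_e$. In both cases,

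$$a(P+e)=a(P)+c_e-\theta(P,e).\tag{4}$$

For each cost value $\theta$, let $\mathcal M_\theta$ be obtained from $\mathcal M$ by contracting the items cheaper than $\theta$ and keeping them as loops. For $\theta=\theta(P,e)$, the item $e$ lies outside the closure of $P$ in $\mathcal M_\theta$. If $e'$ also lies outside this closure, then $P+e'$ is independent and $\theta(P,e')\ge\theta$. If moreover $c_{e'}=c_e$, then (4) gives $a(P+e')\le a(P+e)$.

The same argument applies to $d$, because $d-c([n])$ is the function $a$ of the dual matroid with costs $-c$. We obtain $2\ell$ matroids, to which we add the free matroid.

Apply Lemma 4 with $m=q+2$ to every $m$-tuple of these matroids and every class $E$ of items of equal cost. Let $X^*$ be the union of the outputs. Then

$$|X^*|\le\ell(2\ell+1)^{q+2}(q+2)^{q(q+2)}.$$

We claim that $X^*$ contains an optimal query set. Let $Q$ be optimal and $e\in Q\setminus X^*$. By Helly's theorem in $\mathbb R^q$, system (3) with $T=\mathrm{OPT}$ has a subsystem of at most $q+1$ inequalities with no solution in $[0,1]^Q$.

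For each set of this subsystem that contains $e$, remove $e$ and take the closure of the remainder in the matroid described above. Add $Q-e$, which is closed in the free matroid, and repeat it until there are $q+2$ closures. The item $e$ avoids all of them. By Lemma 4, so does some $e'\in X^*$ of the same cost. In particular $e'\notin Q$, and Observation 1 shows that $Q-e+e'$ is optimal. Iterating proves the claim.

Evaluating all subsets of $X^*$ of size $q$ takes time $(2q\ell)^{O(q^3)}|I|^{O(1)}$.

*Arbitrary costs.* Let $C$ be the largest cost of an item in a base of cost at most OPT, so that $C\le\mathrm{OPT}$. We try all item costs as candidates for $C$ and keep the best query set found.

Put $\eta=\varepsilon C/(2q)$. Define $\tilde c$ by rounding each cost in $(0,C]$ up to a multiple of $\eta$, and replacing each cost above $C$ by $n(C+\eta)+1$. Then $\tilde c$ takes $O(q/\varepsilon)$ values, so the previous algorithm finds an optimal set $\tilde Q$ for $\tilde c$, of value $\widetilde{\mathrm{OPT}}$, in the stated time.

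Call a base *light* if all its items have $c_i\le C$. Under $\tilde c$, every light base is cheaper than every base that is not light. Since $\tilde c_i$ is a nondecreasing function of $c_i$, one greedy order serves both cost vectors. Let $B$ be the greedy base, which is light, and put $\Delta=\tilde c(B)-c(B)$.

The greedy base containing $P$ lies in $B\cup P$, and the greedy base avoiding $R$ contains $B\setminus R$. Thus, for both cost vectors, only bases within $q$ exchanges of $B$ are needed. Every light base $y$ of this kind satisfies

$$|\tilde c(y)-c(y)-\Delta|\le q\eta.$$

An optimal query set for $c$ needs only light bases. Hence $\widetilde{\mathrm{OPT}}\le\mathrm{OPT}+\Delta+q\eta$, and $\tilde Q$ also needs only light bases. Consequently,

$$\Phi(\tilde Q)\le\widetilde{\mathrm{OPT}}-\Delta+q\eta\le\mathrm{OPT}+\varepsilon C\le(1+\varepsilon)\mathrm{OPT}.\qquad\square$$

## 5 Lower bounds

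We now prove Theorem 3 from two known results.

- Partition with $m$ numbers is NP-hard, and under ETH it has no $2^{o(m)}|I|^{O(1)}$ algorithm [10].
- In $k$-Sum, one is given sets of integers $A_1,\dots,A_k$ and seeks $a_i\in A_i$ with $\sum_i a_i=0$. This problem is W[1]-hard with parameter $k$ [1], and under ETH it has no $f(k)|I|^{o(k)}$ algorithm [13].

For part (b), it therefore suffices to give polynomial reductions from $k$-Sum with $q=O(k)$. We assume that $k\ge2$ and that the sets are nonempty, and let $M$ be the largest absolute value of an input number.

### 5.1 Selection

Given $m\ge2$ Partition numbers, create $2m$ items whose costs are these numbers and $m$ zeros. Let $T$ be half the total cost, and set $p=q=m$, $b=1$ and $\Gamma=2$. Then $r=m-1$ and $g=1$.

The left side of (1) is at most $m\min\{\lambda,1-\lambda\}$. The right side is at least this quantity, with equality only for $\lambda=1/2$. So (1) holds exactly when $\lambda=1/2$, and $x=1$ and $x'=0$ on $Q$. This is possible exactly when $Q$ and its complement both belong to $\mathcal Y_T$. Hence $\mathrm{OPT}\le T$ if and only if a partition exists, which proves Theorem 3(a). □

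### 5.2 Spanning tree

Put $K=k+1$, $W=(k+4)M+1$ and $L=2kW+1$. The graph is a chain of blocks joined at cut vertices. Its edges are labelled *outer* or *inner*.

- There are $2K$ *pairs*. Each consists of an outer edge and a parallel inner edge.
- There are $K$ *gadgets*, numbered $0,\dots,k$. Each has two poles, joined by two outer *direct* edges and by some *options*. An option is a path made of one outer and one inner edge. Gadget 0 has one option, and gadget $i\ge1$ has one for each $a\in A_i$.

A spanning tree connects the poles of each gadget through either a direct edge or a whole option, called its *pivot*. It takes exactly one edge from every other option and from every pair. When that edge is outer, we speak of a *swap*. A tree with $\sigma$ swaps contains $K+\sigma$ outer edges and omits $\sigma$ inner edges.

Direct edges are free, and we charge the following prices.

| | pivot | swap |
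|---|---|---|
| option $a$ of gadget $i\ge1$ | $W+a$ | $L+2W-a$ |
| option of gadget 0 | $kW$ | $L+2kW$ |
| pair | none | $L$ |

These prices come from edge costs. Give the outer edge the pivot price, taken to be 0 for a pair, and give the inner edge the pivot price minus the swap price. Then add a common constant to make all costs nonnegative. The cost of every tree equals its total price plus a fixed constant, which we ignore.

Set $T=KL+2kW$ and $q=4K$. Choose the integers $b$ and $\Gamma$ so that $r=2$ and $g=4K-3$.

**Proposition 2** *We have $\mathrm{OPT}\le T$ if and only if the $k$-Sum instance has a solution.*

**Proof :** Suppose $\sum_i a_i=0$. Use option $a_i$ in gadget $i\ge1$, and use the first direct edge wherever there is no pivot. Consider three trees:

1. all gadgets have a pivot, and pairs $1,\dots,K$ are swapped;
2. the options of gadgets $1,\dots,k$ and pair 1 are swapped;
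3. the option of gadget 0 and pairs $2,\dots,K$ are swapped.

Each costs $T$. Their average $x$ equals $2/3$ on $3K$ outer edges. Let $Q$ consist of these edges and the inner edges of pairs $K+1,\dots,2K$. Let $x'$ be the tree that uses the second direct edges and swaps exactly those pairs, at cost $KL$. For $\lambda=3/5$, both sides of (1) equal $8K/5$.

Conversely, suppose (1) holds. Trees in $\mathcal Y_T$ have at most $K$ swaps. Bounding the outer terms by $\lambda x_i$ and the inner terms by $(1-\lambda)(1-x'_i)$, we see that the left side of (1) is at most $2K\lambda+K(1-\lambda)$. This forces $\lambda\ge3/5$. The left side is also at most $4K(1-\lambda)$, which forces $\lambda\le3/5$.

Both bounds are therefore tight. It follows that $x$ equals $2/3$ on queried outer edges, vanishes on all other outer edges, and has total outer weight $2K$. Write $x$ as the mean of a random tree $Y\in\mathcal Y_T$. Then $Y$ always has exactly $K$ swaps. We split $c(Y)-KL$ among the gadgets by subtracting $L$ from every swap price.

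The two direct edges of a gadget exclude each other, so at most one has positive probability. Hence some option of the gadget has an outer edge of probability $2/3$.

If there is exactly one such option, a direct edge must have probability $2/3$. The option is then a pivot, swapped, or neither, each with probability $1/3$. The gadget contributes $W$ in expectation, or $kW$ for gadget 0. If there are several such options, the gadget is not gadget 0, and it contributes at least $\frac43(W-M)>W$.

Since $c(Y)\le KL+2kW$, every gadget has exactly one such option, and $c(Y)=T$ with probability 1. Let $a_i$ be the option of gadget $i\geq 1$. Put $\tau_i=1$ if the option of gadget $i$ is a pivot, $\tau_i=2$ if it is swapped, and $\tau_i=0$ otherwise. Then

$$W\Big(k\tau_0+\sum_{i\ge1}\tau_i\Big)+\sum_{i\ge1:\ \tau_i=1}a_i-\sum_{i\ge1:\ \tau_i=2}a_i=2kW.$$

Take an outcome with $\tau_0=0$. Since $W>kM$, we must have $\tau_i=2$ for all $i\ge1$. Thus $\sum_i a_i=0$. □

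### 5.3 Shortest path

Put $m=k+2$ and $h=11k$. We construct a digraph $D$ with vertices $v_0,\dots,v_m$ and a directed *segment* $H_j$ from $v_{j-1}$ to $v_j$ for each $j\in[m]$. The segment $H_j$ is a path with 5 arcs if $j\le k$, and with $3k$ arcs otherwise.

Add vertices $u_i,w_i$ for $0<i<k$, and set $u_0=v_k$, $u_k=w_0=v_{k+1}$ and $w_k=v_{k+2}$. For each $i\in[k]$ and $a\in A_i$, add two arcs $e_{ia},f_{ia}$ on four new vertices, and connect them as follows:

$$u_{i-1}\to e_{ia}\to u_i,\qquad w_{i-1}\to f_{ia}\to w_i,\qquad v_{i-1}\to e_{ia}\to f_{ia}\to v_i.\tag{5}$$

Each arrow is a new arc, entering the tail or leaving the head of the named arc. The vertices outside the segments are called *side vertices*. They induce an acyclic digraph.

The arc $u_{i-1}\to e_{ia}$ costs $M+a$, the arc $w_{i-1}\to f_{ia}$ costs $M-a$, and all others cost 0. With $\Lambda=kM+1$, we then add $(2m-j)\Lambda$ to each arc from $v_{j-1}$ to a side vertex, and $j\Lambda$ to each arc from a side vertex to $v_j$.

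Set $T=2m\Lambda+kM$. A simple $v_0$–$v_m$ path of cost at most $T$ is *admissible*. A *$j$-detour* is a path from $v_{j-1}$ to $v_j$ whose inner vertices are side vertices. A set $Q$ *serves* $j$ if it contains an admissible path that uses a $j$-detour.

**Lemma 5** *(i) Every admissible path is obtained from $H_1\cdots H_m$ by replacing at most one segment $H_j$ with a $j$-detour, and has $h$ arcs.*

*(ii) If the $k$-Sum instance has a solution, there are $m$ admissible paths whose union has $20k$ arcs, each lying on at most $m-1$ of them.*

*(iii) Otherwise, no set of at most $20k$ arcs serves every $j$.*

**Proof :** A passage from $v_{j-1}$ to $v_{j'}$ through side vertices costs at least $(2m-j+j')\Lambda$, so admissibility requires $j'\le j$. A simple path must therefore visit $v_0,\dots,v_m$ in order. Two detours would cost more than $T$.

Among side vertices, the index $i$ never decreases along a path, it increases at each $u_i$ or $w_i$, and no path leads from an $f$-arc to an $e$-arc. So for $i\le k$, the $i$-detours are the paths of the third kind in (5). The $(k+1)$-detours and $(k+2)$-detours are concatenations of $k$ paths of the first and second kind, respectively. Each $j$-detour thus has as many arcs as $H_j$, proving (i).

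A path with one short detour is always admissible. A path with a $(k+1)$-detour is admissible exactly when the chosen numbers sum to at most 0. For a $(k+2)$-detour, they must sum to at least 0.

A set serving every $j$ contains all $11k$ segment arcs and two disjoint long detours, with $6k$ arcs in total. Each of the $k$ short detours adds at least three more arcs. It adds exactly three when it chooses the same number from $A_i$ as both long detours. Hence a total of $20k$ is possible exactly when the $k$-Sum instance has a solution. In that case, each segment arc lies on $m-1$ of the $m$ paths, and every other arc on at most two. This proves (ii) and (iii). □

We next prepare weights for the adversary. Given numbers $\eta_j\in[0,3/2)$, spread $\eta_j$ evenly over $H_j$ and give all other arcs weight 0. Every arc then has weight below $1/2$. Such a weighting $\nu$ *blocks* $Q$ if

$$\nu(\pi\cap Q)+|\pi\setminus Q|>m-1\quad\text{for every admissible }\pi.$$

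**Lemma 6** *With $\delta=1/(2m)$, the following weightings have the stated properties.*

| weighting | values $\eta_i$ | total | blocks $Q$ |
|---|---|---|---|
| $\nu^+$ | all $1+\delta$ | $m+\frac12$ | always |
| $\nu^-$ | all $1-\delta$ | $m-\frac12$ | if $Q$ has fewer than $h$ arcs of $D$ |
| $\nu^j$ | $\frac32(1-\delta)$ for $i=j$, otherwise $1-\delta$ | $m-\frac\delta2$ | if $Q$ does not serve $j$ |

**Proof :** The quantity $\nu(\pi\cap Q)+|\pi\setminus Q|$ is at least $\nu(\pi)$, and at least $\nu(\pi)+1/2$ if $\pi\not\subseteq Q$. Every admissible path contains $m-1$ segments, which settles $\nu^+$.

For the other weightings, $\nu(\pi)\ge(m-1)(1-\delta)=m-3/2+\delta$. An unqueried arc raises the bound above $m-1$. This settles $\nu^-$, and also $\nu^j$ on paths with a $j$-detour. All other paths contain $H_j$ and have $\nu^j(\pi)\ge m-1+\delta/2$. □

To complete the reduction, set $q=20k$, $b=m-1$ and $\Gamma=2m-1$, so that $g=m$. Add to $D$ a new $v_0$–$v_m$ path of cost 0 with $b+q+1$ arcs. This path never satisfies (A).

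If the $k$-Sum instance has a solution, query the union from Lemma 5(ii). When $\mu(Q)\ge m$, the new path satisfies (B). Otherwise, one of the $m$ paths has weight at most $\frac{m-1}{m}\mu(Q)<b$ and satisfies (A). Thus $\mathrm{OPT}\le T$.

If there is no solution, every query set fails to serve some $j$. Let $\mu$ be the restriction of $\nu^j$ to $Q$, with weight 0 on the new path. By Lemma 6, it violates (A) for every admissible path. Since $\mu(Q)<m$, it violates (B) for every path. Thus $\mathrm{OPT}>T$. □

### 5.4 Assignment

Start again from $D$ and $T$. Add a *return path* from $v_m$ to $v_0$ with $h$ arcs of cost 0, and a loop at every vertex. One loop at an inner vertex of the return path costs $T$, and the other loops cost 0. All remaining ordered pairs of vertices cost $T+1$. Assignments are the cycle covers of this complete digraph. Set $q=31k$, and choose the integers $b$ and $\Gamma$ so that $r=h-m+1$ and $g=h+m$.

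We first describe $\mathcal Y_T$. A cover in $\mathcal Y_T$ that avoids the return path pays $T$ for the special loop. Every cycle of $D$ has positive cost, so this cover is $y^*$, the set of all loops. Any other cover in $\mathcal Y_T$ contains the return path and an admissible path $\pi$. Since $D-\{v_0,\dots,v_m\}$ is acyclic, the rest consists of loops. Call this cover $y_\pi$.

Suppose the $k$-Sum instance has a solution. Query the return path and the union from Lemma 5(ii). If $\mu(Q)\ge g$, then $y^*$ satisfies (B). Otherwise, let $\omega\le h$ be the weight of the return path. One of the $m$ paths satisfies

$$\mu(\pi)\le\tfrac{m-1}{m}(h+m-\omega)\le m-1+h-\omega.$$

Then $2h-\omega-\mu(\pi)\ge r$, so $y_\pi$ satisfies (A'). Thus $\mathrm{OPT}\le T$.

Now suppose there is no solution, and fix $Q$. Let $U$ be the set of loops at the tails of the $h$ return arcs. For a weighting $\nu$ from Lemma 6 that blocks $Q$, to be chosen below, define $\mu$ on $Q$ as follows.

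- On arcs of $D$, let $\mu=\nu$.
- On return arcs and on loops outside $U$, let $\mu=1$.
- On $Q\cap U$, spread the total weight $\max\{0,|Q\cap U|-r+\delta/2\}$ evenly.
- On all other pairs, let $\mu=0$.

The left side of (A') is at most $r-\delta/2$ for $y^*$. For $y_\pi$, it equals $h-|\pi\setminus Q|-\nu(\pi\cap Q)<r$. So (A') always fails.

Each $y_\pi$ omits the loops of $U$ and $h$ other loops. Let $t\le2h$ be the largest number of queried loops omitted by one cover $y_\pi$, and let $s\le h$ be the number of queried return arcs. Then

$$\mu(Q\setminus y_\pi)\le\max\{h,\ t-r+\delta/2\}+\max_j\eta_j,\qquad \mu(Q\setminus y^*)\le s+\sum_j\eta_j.\tag{6}$$

If $t=2h$, at most $9k$ arcs of $D$ are queried, and we take $\nu^-$. The bounds in (6) are then at most $g-\delta/2$ and $g-1/2$.

If $t<2h$, the first bound is at most $h+m-2+\delta/2+3/2<g$ for every weighting of Lemma 6. When $s<h$, we take $\nu^+$, and the second bound is at most $g-1/2$. When $s=h$, at most $20k$ arcs of $D$ are queried, so some $j$ is not served. We take $\nu^j$, and the second bound is $g-\delta/2$.

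In every case, (B) fails on all of $\mathcal Y_T$. Lemma 1 gives $\Phi(Q)>T$, which completes the proof of Theorem 3. □
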